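# Approximate STV for Random Utility Agents without Listing the Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a random utility model has been learned for each of $n$ agents, a group decision can be made by applying a voting rule to the resulting fractional profile. Known algorithms for the single transferable vote (STV) examine all $m$ alternatives, which is impossible when the alternatives are all texts of a given length. We assume only that one can sample an agent's favorite alternative and look up the utility distribution and first-place probability of a named alternative. The goal is an $\varepsilon$-winner: an alternative that wins the election over all $m$ alternatives after at most an $\varepsilon$ fraction of the votes is changed. For Plackett-Luce agents, we find an STV $\varepsilon$-winner with probability $1-\varepsilon$ in $n^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$ queries and arithmetic operations, independently of $m$. For every random utility model with independent, continuous, fully supported utilities, $\mathrm{poly}(n,\log m,1/\varepsilon)$ queries suffice, with no bound claimed on computation. In contrast, Borda and every Condorcet-consistent rule need $\Omega(m)$ queries for three Plackett-Luce agents and $\varepsilon=1/7$.

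## 1 Introduction

Suppose a residents' association must agree on a one-paragraph letter to the city. From the residents' discussion, a system learns one language model per resident. Each model can draft a letter and report the probability with which it would have drafted any given letter. The association normally decides by ranked ballots. Which letter should it send?

Mohsin et al. [13] proposed a framework for decisions of this kind. It learns a random utility model for each agent, reads the model as a fractional vote over rankings, and applies a voting rule. They showed that the STV winner of $n$ Plackett-Luce agents can be computed in $O(m^2n)$ time. A language model defines a Plackett-Luce agent, so their framework specifies a winning letter. However, $m$ is now exponential in the length of the letter.

The usual remedy is to vote on a few drafts, and the choice of drafts can decide the outcome. Suppose 40% of the agents rank $a$ first, and 25% rank $b$ first and $a$ second. The other 35% are spread evenly over a billion wordings of a third position, and rank $b$ next. If these individually negligible wordings are ignored, $b$ wins. In the full count, their support gathers on one wording, $b$ is eliminated, and $a$ wins. In general the outcome depends on exponentially many transfers among alternatives that the system never sees. This leads to our question:

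*Can we find the winner of the full election while looking at almost none of the alternatives?*

**Our Contributions**

We show that for STV the answer is yes, up to an $\varepsilon$ fraction of the votes and with probability $1-\varepsilon$. The models are accessed through the sampling and scoring queries of Section 4.

- For **random utility models with independent, continuous, fully supported utilities**, including Plackett-Luce and Thurstone's Case V, $\mathrm{poly}(n,\log m,1/\varepsilon)$ queries suffice (Theorem 5.1). This bounds queries only, because the algorithm solves a fixed-point problem.
- For **Plackett-Luce models**, $n^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$ queries and arithmetic operations suffice, whatever the number of alternatives (Theorem 5.2).
- For **Borda, $\ell$-approval with $2\le\ell\le m/2$, and every Condorcet-consistent rule**, $\Omega(m)$ queries are needed, already for three Plackett-Luce agents and $\varepsilon=1/7$ (Theorem 5.4).

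The upper bounds assume no structure on the alternatives and no bound on the model parameters. They yield the exact fractional winner when its margin of victory exceeds an $\varepsilon$ fraction of the votes.

## 2 Related Work and Discussions

The closest result is the $O(km^2n)$ algorithm of [13] for STV with $k$-mixtures of Plackett-Luce models. That paper also considers voting on sampled rankings, but its guarantee carries a factor $m!$. For arbitrary profiles with relative margin $\varepsilon$, Bhattacharyya and Dey [1] predict the STV winner with probability $1-\delta$ from $O(m^2(m+\log(1/\delta))/\varepsilon^2)$ full ballots. Their bound for plurality is independent of $m$. Halpern et al. [9] show that, for arbitrary profiles, the exact STV winner cannot be determined by asking each voter about fewer than $m$ alternatives. We use the structure of random utility models, and we know of no earlier STV algorithm for them that is sublinear in $m$.

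Several works choose among texts. The Habermas machine [14] votes on a small set of sampled statements. Generative social choice [3, 7] obtains proportional slates from queries that optimize over all statements. Blair and Larson [2] represent agents by language models, as in our example, and compute a Nash-welfare lottery in time polynomial in the number of statements. Chooi et al. [5] find an element of an approximate proportional veto core with $\tilde O(1/\varepsilon^2)$ queries, where the core is defined relative to a reference distribution on statements. Our guarantee concerns a classical rule run on the whole set of alternatives.

Our queries follow the dual access model of distribution testing [4]. The distance from a profile to a prescribed elimination order was studied by Magrino et al. [12] and used in [1]; Lemma 4.1 is a bound of that kind. The potential in Theorem 5.2 is the Eisenberg-Gale objective [6]. We also use sample compression [11], the Poincaré-Miranda theorem [10], and the Steinitz lemma [8].

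## 3 Preliminaries

**Random Utility Models.** Let $A$ be a set of $m\ge2$ alternatives. In an *independent random utility model* (RUM), agent $i$ draws independent utilities for the alternatives and ranks them by utility. We assume that the utility of $y$ has a continuous, strictly increasing distribution function $G_{iy}:\mathbb R\to(0,1)$. Let $w_i(y)$ be the probability that $i$ ranks $y$ first. For a function $f$ on alternatives, write $f(S)=\sum_{y\in S}f(y)$.

Gaussian utilities of equal variance give Thurstone's Case V model. Shifted Gumbel utilities give the Plackett-Luce model (PL), in which $i$ ranks $y$ first within $S$ with probability $w_i(y)/w_i(S)$.

**Fractional Profiles.** The fractional profile $F$ is the average of the agents' distributions over rankings, so it has total mass one. The *tally* $p_S(y)$ is the mass of rankings that put $y$ first within $S$. Tallies can only grow as $S$ shrinks. Write $\mu=p_A=\frac1n\sum_iw_i$.

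**Voting Rules.** STV, also called instant runoff, repeatedly eliminates an alternative of least tally until one remains. An *STV winner on $W$* is an outcome of this process started from $W\subseteq A$, with any tie-breaking. A rule is Condorcet-consistent if it elects an alternative that beats every other by a strict majority, whenever one exists. Copeland and maximin are examples.

**Definition 3.1 ($\varepsilon$-winner).** An alternative is an $\varepsilon$-winner under a rule if it is the unique winner of some fractional profile over $A$ within total variation distance $\varepsilon$ of $F$.

If the margin of victory [13, 15] exceeds an $\varepsilon$ fraction of the votes, the winner of $F$ is the only $\varepsilon$-winner.

## 4 The Framework

### 4.1 Access to the learned models

The algorithm knows $n$ and $m$ and can make two kinds of queries.

- $\mathrm{Sample}(i)$ returns an independent draw from $w_i$.
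- $\mathrm{Score}(i,y)$ returns $w_i(y)$ and $G_{iy}$.

For PL only $w_i(y)$ is needed, so a language model answers these queries by generating a text and by evaluating a likelihood. Running time counts queries, operations on names of alternatives, and real arithmetic operations, including logarithms, at unit cost.

### 4.2 Elimination plans

Both algorithms choose a short list $W$ and run STV on it. To justify $W$, we show that a slightly modified count over $A$ passes through it.

**Definition 4.1 (Plan).** A plan deletes a set $D$ and then eliminates alternatives one at a time until a nonempty set $W$ remains. Each elimination has a *level* $\theta\ge0$, and the levels are nondecreasing. Tallies are taken among the alternatives still present.

- The *excess* of an eliminated alternative is $(\text{tally}-\text{level})_+$ at its elimination.
- The *deficit* of $y\in A\setminus D$ is the maximum of $(\text{level}-\text{tally of }y)_+$ over the eliminations at which $y$ is present, including its own.

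The *cost* of the plan is $\mu(D)$ plus the sum of all excesses and deficits.

**Lemma 4.1.** For any fractional profile, if a plan of cost $c$ ends in $W$, then every STV winner on $W$ is an STV $\varepsilon$-winner for all $\varepsilon>3c$.

Each alternative is charged only for its worst shortfall, however many rounds it survives. This keeps the cost small over exponentially many rounds. All proofs are in Appendix A.

## 5 Efficient aggregation over exponentially many alternatives

### 5.1 General Random Utility Models

**Theorem 5.1.** Given $n$ independent RUM agents and $\varepsilon\in(0,1)$, an STV $\varepsilon$-winner can be found with probability at least $1-\varepsilon$ using $\mathrm{poly}(n,\log m,1/\varepsilon)$ queries. Computation between queries is unrestricted.

The state of the count is summarized by a few quantiles of each agent's best remaining utility. These are hard to estimate, because late survivors may be too rare to sample. We therefore forecast the whole count, and thin out at the start every alternative that would become much more important than its sampling probability. Thinning changes the count, so the forecast must be a fixed point. At a fixed point, the thinned alternatives hold few first-place votes.

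### 5.2 Plackett-Luce Models

**Theorem 5.2.** Given $n$ PL agents and $\varepsilon\in(0,1)$, an STV $\varepsilon$-winner can be found with probability at least $1-\varepsilon$ in time $n^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$. The exponent of $n$ is an absolute constant, and the bound does not depend on $m$.

Under PL, a small tally nearly equals the loss in Nash welfare $\frac1n\sum_i\ln w_i(S)$ caused by removing the alternative. Thus STV acts as a reverse greedy algorithm. We find in a sample many disjoint blocks of nearly optimal welfare. We then show that protecting these blocks cheaply and releasing them in turn steers the count to one of them, whatever happened in the unseen early rounds.

**Corollary 5.3.** The algorithms of Theorems 5.1 and 5.2 return the exact STV winner of $F$ with probability at least $1-\varepsilon$ whenever its margin exceeds an $\varepsilon$ fraction of the votes. Both theorems extend to $k$-mixtures, with $nk$ in place of $n$, if the mixing coefficients are known and the components can be queried.

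### 5.3 Other Voting Rules

**Theorem 5.4.** Under Borda, $\ell$-approval with $2\le\ell\le m/2$, or any Condorcet-consistent rule, finding a $1/7$-winner of three PL agents with probability at least $1/2$ requires $\Omega(m)$ queries.

## 6 Discussion and Future Work

With query access to learned RUMs, approximate STV needs exponentially fewer queries than Borda or any Condorcet-consistent rule. The reason is that those rules can decisively elect a compromise that almost no agent would propose.

Our results are theoretical, and the dependence on $\varepsilon$ in Theorem 5.2 is far from practical. We do not know whether time $\mathrm{poly}(n,\log m,1/\varepsilon)$ is achievable for PL, or whether Theorem 5.2 extends to Thurstone's model. The guarantees concern the learned models and say nothing about how well those models were learned.

## A Various Proofs

In the upper bounds we take $\varepsilon$ below a small absolute constant and find an $O(\varepsilon)$-winner with probability $1-O(\varepsilon)$. Rescaling $\varepsilon$ gives the stated results. All implied constants are absolute.

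### A.1 Proof for Lemma 4.1

Extend the plan by the STV eliminations on $W$. As the level of each, use the larger of its tally and the last level of the original plan (zero if there is none). Since tallies only grow, the levels remain nondecreasing and the cost does not increase.

On every ballot whose top choice is in $D$, move $D$ to the bottom. This changes mass $\mu(D)$, leaves $D$ with no votes, and preserves all tallies on subsets of $A\setminus D$. The ballots created in the next two paragraphs also rank $D$ last.

Name the other alternatives $1,\dots,m'$ in elimination order, so that $m'$ is the winner. Let $\theta_r,e_r,d_r$ be the levels, excesses and deficits, and put $c'=c-\mu(D)$. During the count, a ballot *visits* an increasing sequence of alternatives ending in $m'$. Any such sequence is realized by a ballot that lists it first. For each $r<m'$, sort the visits to $r$ by starting round. Leave the earliest mass $\theta_r-d_r$ unmarked and mark the rest. This is possible because $\theta_r-d_r$ lies between zero and the final tally of $r$. The marked mass is at most $e_r+d_r$.

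Remove the marked visits from each sequence, cutting it at those places. Replace the ballot by one ballot of the same weight for each nonempty piece, appending $m'$ where it is missing. No unmarked visit starts later than before. Finally, for each $r\le m'$, add mass $d_r$ of a ballot that visits only $r$ and $m'$.

In round $s$, every $r\ge s$ now has tally at least $(\theta_s-d_r)+d_r=\theta_s$, and alternative $s$ has tally exactly $\theta_s$. So the planned order, with $D$ first, is an STV order. Mass at least $1-c'$ was not cut, and the total mass lies in $[1,1+2c']$. After normalization, the distance from $F$ is at most
$$\mu(D)+1-\frac{1-c'}{1+2c'}\le3c.$$

To remove ties, give the $r$-th alternative of the full order an extra ballot of mass $r\kappa$ that ranks it first and transfers directly to the winner. Taking $\kappa>0$ small completes the proof. ∎

### A.2 Proof for Theorem 5.1

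Let $\eta=\varepsilon/(1+\ln m)$. Let $L$ be the least positive integer with $\int_{(L-1)\eta}^\infty ze^{-z}\,dz\le\varepsilon/m$. Put
$$K=L\eta+1,\qquad T=\lceil(\ln m)/\eta\rceil,\qquad d=nLT,\qquad R=dK/\varepsilon,$$
$$\beta=\frac{\varepsilon\eta^2}{dK},\qquad h=\Big\lceil\frac{n(K+1)}{\beta\varepsilon^2}\Big\rceil,\qquad \theta_t=\frac\varepsilon h\,e^{-\eta(T-t)}\quad(0\le t\le T).$$
The quantities $d,R,h,1/\eta$ and $1/\theta_T$ are $\mathrm{poly}(n,\log m,1/\varepsilon)$, and $\theta_0\le\varepsilon/m$.

Let $\Lambda_{iy}=-\ln G_{iy}$, with $\Lambda_{iy}(\infty)=0$, and let $\Lambda_{iS}=\sum_{y\in S}\Lambda_{iy}$. For nonempty $S$, this function decreases continuously and strictly from $\infty$ to $0$. For $b=(b_{il})_{i\le n,\,l\le L}$ define
$$s(y;b)=\frac1n\sum_i\sum_{l=1}^L\eta e^{-l\eta}\Lambda_{iy}(b_{il}).$$
The coefficients in this sum add up to at most one.

**Lemma A.1.** Let $y\in S$.

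(a) If $\Lambda_{iS}(b_{il})\le(l+1)\eta$ for all $i,l$, then $p_S(y)\ge e^{-2\eta}s(y;b)$.

(b) If $\Lambda_{iS}(b_{il})\ge(l-1)\eta$ for all $i,l$, then $p_S(y)\le e^{2\eta}s(y;b)+\varepsilon/m$.

*Proof.* By independence and Fubini's theorem, agent $i$ ranks $y$ first in $S$ with probability
$$\int e^{-\Lambda_{iS}}\,(-d\Lambda_{iy})=\int_0^\infty e^{-z}\Lambda_{iy}\big(\Lambda_{iS}^{-1}(z)\big)\,dz.$$
In case (a), the integrand is at least $e^{-(l+2)\eta}\Lambda_{iy}(b_{il})$ on $[(l+1)\eta,(l+2)\eta]$. In case (b), it is at most $e^{-(l-2)\eta}\Lambda_{iy}(b_{il})$ on $[(l-2)\eta,(l-1)\eta]$ for $2\le l\le L$. Beyond $(L-1)\eta$ it is at most $ze^{-z}$. Sum these bounds and average over $i$. ∎

**Step 1: set aside the large alternatives.** Draw $h$ samples from $\mu$ and let $H$ be the set drawn. Put $b_i^-=\Lambda_{iH}^{-1}(K)$ and
$$U=\{y\notin H:\ \mu(y)\ge\varepsilon/m\text{ and }\Lambda_{iy}(b_i^-)\le\beta\text{ for all }i\}.$$

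Call $y\in Y$ *large in $Y$* if $\Lambda_{iy}(\Lambda_{iY}^{-1}(K+1))>\beta$ for some $i$. Any set has at most $n(K+1)/\beta$ large members. By symmetry among $h+1$ draws, one more draw $y$ is outside $H$ and large in $H\cup\{y\}$ with probability at most $\varepsilon^2$.

Suppose $y\notin H$ is not large in $Y=H\cup\{y\}$. At the point $\Lambda_{iY}^{-1}(K+1)$ we have $\Lambda_{iH}\ge K$, so this point is at most $b_i^-$. Hence $\Lambda_{iy}(b_i^-)\le\beta$. Markov's inequality now gives $\mu(A\setminus(H\cup U))\le2\varepsilon$ with probability at least $1-\varepsilon$.

**Step 2: find a self-consistent forecast.** A *forecast* is $b=(b_1,\dots,b_T)$ with coordinates $b_{til}\in[b_i^-,\infty]$. Let $\phi$ clip a real number to $[0,1]$. For $y\in U$, put $q_0(y)=1$ and
$$q_t(y)=\min_{1\le t'\le t}\phi\Big(\frac{s(y;b_{t'})-\theta_{t'}}{\eta\theta_{t'}}\Big),\qquad \rho(y)=\max_{t,i,l}\frac{q_t(y)\Lambda_{iy}(b_{til})}{\mu(y)},$$
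$$x_t(y)=q_t(y)\cdot\frac{R}{\max(R,\rho(y))}\qquad(0\le t\le T).$$
Set $x_t=0$ outside $U$. The number $x_t(y)$ will be the probability that $y$ survives to time $t$. Define
$$\Gamma_{til}(b)=\Lambda_{iH}(b_{til})+\sum_{y\in U}x_t(y)\Lambda_{iy}(b_{til}).$$
The sum is the expectation under $\mu$ of $g_{til}(y)=x_t(y)\Lambda_{iy}(b_{til})/\mu(y)$, which lies in $[0,R]$. Let $\hat\Gamma$ replace this expectation by an average over $N$ fresh samples. Scoring $H$ and these samples determines $\hat\Gamma$ on all forecasts.

To control the error uniformly, suppose $U\neq\emptyset$, since otherwise there is no error. Use the coordinates $\Lambda_{iU}(b_{til})\in[0,m]$. By monotonicity, each $\Lambda_{iy}(b_{til})$ with $y\in U$ is 1-Lipschitz in them. Since $\mu(y)\ge\varepsilon/m$, the formulas above make every $g_{til}(y)$ Lipschitz with constant $\mathrm{poly}(m,n,1/\varepsilon)$. Apply Hoeffding's inequality on a net of size $\exp(O(d\ln(mn/\varepsilon)))$. With $N=O((R/\eta)^2d\ln(mn/\varepsilon))$, we get $\sup_b\|\hat\Gamma(b)-\Gamma(b)\|_\infty\le\eta/2$ with probability at least $1-\varepsilon$.

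The Poincaré-Miranda theorem [10] states that a continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two faces normal to coordinate $j$. The space of forecasts is homeomorphic to a cube. The component $\hat\Gamma_{til}-l\eta$ is positive when $b_{til}=b_i^-$ and negative when $b_{til}=\infty$. The algorithm chooses a zero $b$, which then satisfies
$$|\Gamma_{til}(b)-l\eta|\le\eta/2\quad\text{for all }t,i,l.\tag{1}$$
In particular, $\Gamma_{til}(b)\le K$.

**Step 3: turn the forecast into a plan.** This step occurs only in the analysis. Give each $y\in U$ an independent uniform label in $(0,1)$. Let $S_t$ consist of $H$ and the alternatives with label below $x_t(y)$. Then $S_0\supseteq\dots\supseteq S_T$.

The variable $\Lambda_{iS_t}(b_{til})$ has mean $\Gamma_{til}$ and variance at most $\beta K$. By (1) and Chebyshev's inequality, with probability at least $1-4\varepsilon$ it is within $\eta$ of $l\eta$ for all $t,i,l$. Assume this event.

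The plan deletes $A\setminus S_0$. If $y\in U\setminus S_0$, then $\rho(y)>R$, so $y$ contributes exactly $R\mu(y)$ to some $\Gamma_{til}$. Such alternatives have total mass at most $dK/R=\varepsilon$. Thus $\mu(A\setminus S_0)\le3\varepsilon$.

In batch $t=1,\dots,T$, the plan eliminates $S_{t-1}\setminus S_t$ in any order, at level $e^{3\eta}\theta_t$. A member $y$ of the batch has $q_t(y)<q_{t-1}(y)$, and hence $s(y;b_t)<(1+\eta)\theta_t$. The current set contains $S_t$, so Lemma A.1(b) bounds its excess by $\varepsilon/m$.

At the start of batch $t$, every $y\in S_{t-1}\setminus H$ has tally at least $e^{-3\eta}\theta_t$. For $t=1$ this follows from $\mu(y)\ge\theta_0$. For $t>1$ it follows from $s(y;b_{t-1})>\theta_{t-1}$ and Lemma A.1(a). Consequently $\theta_t\le e^{3\eta}/|S_{t-1}\setminus H|$, and an alternative outside $H$ whose last batch is $t$ has deficit $O(\eta\theta_t)$.

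Order $S_0\setminus H$ by decreasing last batch. The $j$-th deficit is $O(\eta/j)$, so these deficits total $O(\eta(1+\ln m))=O(\varepsilon)$. The deficits in $H$ total at most $he^{3\eta}\theta_T=O(\varepsilon)$. By Lemma 4.1, an STV winner on $S_T$ is an $O(\varepsilon)$-winner.

**Step 4: sample the survivors.** For $y\in U$ we have
$$x_T(y)\theta_T\le x_T(y)s(y;b_T)\le R\mu(y).$$
Let $\lambda=\ln(R/(\varepsilon\theta_T))$. Draw a Poisson number of samples from $\mu$, with mean $\lambda R/\theta_T$. Each $y$ appears independently, with probability
$$\pi(y)=1-e^{-\lambda R\mu(y)/\theta_T}\ge1-e^{-\lambda x_T(y)}\ge(1-e^{-\lambda})x_T(y).$$
Keep each alternative that appears with probability $\min(1,x_T(y)/\pi(y))$, and add $H$. The resulting set can be coupled to equal $S_T$, except with probability $e^{-\lambda}\sum_yx_T(y)\le\varepsilon$. Output an STV winner on it.

Aborting when the Poisson number exceeds $1/\varepsilon$ times its mean adds failure probability at most $\varepsilon$ and gives the query bound. ∎

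### A.3 Proof for Theorem 5.2

Put $J=\lceil\varepsilon^{-11}\rceil$, $Q=J^2$, $\gamma=1/Q$ and $M=Q^{2J+1}$. For a set $I$ of agents, write $\mathbb E_If_i=\frac1n\sum_{i\in I}f_i$; the divisor is always $n$. Define
$$p^I_S(y)=\mathbb E_I\frac{w_i(y)}{w_i(S)}\quad(y\in A),\qquad \Phi_I(S)=\mathbb E_I\ln w_i(S).$$
We call $p^I_S(y)$ the *$I$-tally*. If $y\in S$, $|S|\ge2$ and $p=p_S^I(y)$, then
$$p\le\Phi_I(S)-\Phi_I(S\setminus\{y\})\le\frac{p}{1-np},\tag{2}$$
where the upper bound requires $np<1$. This follows from $x\le-\ln(1-x)\le x/(1-x)$. If $y\notin S$ and $p_S^I(y)>\tau$, then adding $y$ raises $\Phi_I$ by at least $\frac1n\ln(1+n\tau)\ge\tau(1-n\tau)$.

#### The algorithm

Given $H$, $I$, a threshold $\tau$ and a pool $P$ disjoint from $H$, call $B\subseteq P$ a *block* if
$$p^I_{H\cup B}(y)\ge(1-\gamma)\tau\ \text{ for }y\in B,\qquad p^I_{H\cup B}(y)\le\tau\ \text{ for }y\in P\setminus B.$$
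Blocks may be empty. The second inequality, applied to an arbitrary $y\in A$, is the *test* of $B$. The *value* of $B$ is
$$\mathrm{val}(B)=\Phi_I(H\cup B)-\Phi_I(H)-\tau|B|.$$
Since $I$-tallies sum to $|I|/n$, every block satisfies
$$\tau|B|\le|I|/n+2\gamma\le2.\tag{3}$$

**Algorithm 1: Short list for PL agents**

1. Draw $N$ samples from $\mu$, and let $Y$ be the set drawn. For each agent $i$, put in $H$ a member of $Y$ maximizing $w_i$.
2. Start an *attempt* with $P=Y\setminus H$, $I=[n]$ and no recorded tests. In stage $k=1,2,\dots$, use $\tau=M^{-3(Q+1-k)}/(n^2+|H|)$. Repeatedly find a block $B$, remove it from $P$, and apply the first case that holds, if any.
   - (a) If $\mathbb E_I[w_i(H)/w_i(H\cup B)]>2\gamma$, record the test of $B$. *Retire* from $I$ all agents with $w_i(H)\ge\gamma w_i(H\cup B)$, and start the next stage.
   - (b) If $B$ is the first block of the stage, or $\mathrm{val}(B)<\mathrm{val}(B_0)-\gamma$, make $B$ the new *anchor* $B_0$.
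   - (c) If $B$ is the $M$-th block after the anchor, record the test of $B_0$, set $C=B$, and end the attempt.
3. If more than $\varepsilon N$ draws lie in the blocks removed during this attempt, add those blocks to $H$ and return to Step 2. Otherwise output an STV winner on $H\cup C$.

**Running time.** Case (a) retires more than $\gamma n$ agents, so there are at most $Q$ stages, and
$$\tau\le M^{-3}/(n^2+|H|).\tag{4}$$
The choice of $H$ gives $0\le\Phi_I(H\cup B)-\Phi_I(H)\le\ln(1+|B|)$ for all $B\subseteq P$.

To find a block, start from $B=\emptyset$ and repeatedly add or remove an alternative that violates the definition. By (2), the estimate following it, and (4), each move raises $\Phi_I(H\cup B)-(1-\gamma/2)\tau|B|$ by at least $\gamma\tau/4$. So there are $O(\ln(1+N)/(\gamma\tau))$ moves.

Values lie in $[-2,\ln(1+2/\tau)]$, so a stage removes $O(MQ\ln(1/\tau))$ blocks. With $K=n^2+|H|$, an attempt therefore removes at most
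$$M^{O(Q)}K\ln K\le2^{\mathrm{poly}(1/\varepsilon)}K^{1+\varepsilon}$$
alternatives. Each restart moves more than $\varepsilon N$ draws into $H$, so there are at most $1+1/\varepsilon$ attempts. Since $(1+\varepsilon)^{1+1/\varepsilon}\le3$, the final $H$ and all removed blocks have total size at most $n^62^{\mathrm{poly}(1/\varepsilon)}$, regardless of $N$.

**Sample size.** Let $D$ be the set of $y\notin H$ that fail a test recorded in the final attempt. Every sampled member of $D$ lies in a removed block, so at most $\varepsilon N$ draws lie in $D$.

The set $D$ is determined by $H$ and the sequence of recorded blocks. These can be encoded by a list of sample indices and separators, of length at most $\ell=n^62^{\mathrm{poly}(1/\varepsilon)}$. Fix such a list and condition on the listed draws. If the set it describes has mass above $4\varepsilon$ and $N\ge2\ell$, then Hoeffding's inequality bounds by $e^{-4\varepsilon^2N}$ the probability that at most $\varepsilon N$ draws lie in it.

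There are at most $(N+2)^\ell$ lists. Hence $N=O(\ell\varepsilon^{-2}\ln(\ell/\varepsilon))$ gives $\mu(D)\le4\varepsilon$ with probability at least $1-\varepsilon$. This also establishes the time bound.

It remains to construct a plan that deletes $D$, ends in $H\cup C$, and has total excess and deficit $O(\varepsilon)$.

#### The welfare gap

From now on, $H,I,\tau,B_0$ have their final values. Put $U=A\setminus(D\cup H)$ and $a=|I|/n$. The $M$ blocks after the anchor are disjoint subsets of $U$; call them *good*. Define
$$u_i(y)=\frac{w_i(y)}{\tau\,w_i(H\cup B_0)}\qquad(i\in I).$$
The anchor's test and the failure of case (a) give
$$\mathbb E_Iu_i(y)\le1\ \ (y\in U),\qquad \tau\,\mathbb E_Iu_i(H)\le2\gamma.\tag{5}$$

Agents retired at an earlier threshold $\tau'$ contribute at most $\tau'/\gamma$ to the tally of any $y\in U$, as long as $H$ is present. This follows from the test recorded when they retired. So all retired agents together contribute at most $2Q\tau M^{-3}$.

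For $X\subseteq U$ and $0<\theta\le\tau$, define
$$v_i=\theta\,u_i(H\cup X),\qquad \Delta(X,\theta)=\theta|X|-a-\mathbb E_I\ln v_i.$$

**Lemma A.2.**

(a) Always $\Delta\ge-2\gamma$. If $\Delta\le\xi$ with $\gamma\le\xi\le1$, then $\mathbb E_I|v_i-1|$, $\big|\theta|X|-a\big|$ and $|\mathbb E_I\ln v_i|$ are all $O(\sqrt\xi)$.

(b) If $X$ is a union of $q\ge1$ good blocks, then $\Delta(X,\tau/q)\le3\gamma+2\gamma\ln q$.

*Proof.* (a) Write
$$\Delta=\mathbb E_I(v_i-1-\ln v_i)+(\theta|X|-\mathbb E_Iv_i).$$
The first term is nonnegative, and the second is at least $-2\gamma$ by (5). If $\Delta\le\xi$, both are $O(\xi)$ in absolute value. Now use $v-1-\ln v\ge(\sqrt v-1)^2$ and $|v-1|\le(\sqrt v-1)^2+2|\sqrt v-1|$. Cauchy-Schwarz gives the first bound, and the other two follow from it.

(b) For a good block $B$, inequality (3) gives
$$\Delta(B,\tau)=\mathrm{val}(B_0)-\mathrm{val}(B)+\tau|B_0|-a\le3\gamma.$$
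Let $x_i=u_i(H)/u_i(H\cup B)$, so that $\mathbb E_Ix_i\le2\gamma$. By the weighted AM-GM inequality,
$$u_i(H)/q+u_i(B)\ge q^{-x_i}u_i(H\cup B).$$
The average of the left side over the $q$ blocks is $u_i(H\cup X)/q$. Concavity of the logarithm finishes the proof. ∎

#### The plan

Set $\theta_j=\tau/Q^{2(J-j)+1}$ for $0\le j\le J$. Thus $\theta_0=\tau/M$ and $\theta_J=\tau/Q$. Using each good block other than $C$ at most once, form sets $X_1,\dots,X_J$, where $X_j$ is a union of $Q^{2(J-j)+2}$ blocks. There are enough blocks, and (3) and Lemma A.2(b) give
$$\theta_{j-1}|X_j|\le2/Q,\qquad\theta_J|C|\le2/Q,\qquad\Delta(X_j,\theta_j/Q)=O((\ln J)/J).\tag{6}$$
Initially $H$, $C$ and all $X_j$ are *protected*. The rest of $U$ is *free*.

**Phase 0: the unseen rounds.** While some free alternative has tally below $\theta_0$, eliminate a free alternative of least tally, using that tally as the level. This creates no excess and no deficit for free alternatives.

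At most $1/\theta_0$ free alternatives remain, and hence at most $3M/\tau$ alternatives outside $H$. By (4), two errors are therefore negligible from now on:

- Retired agents contribute at most $6Q/M^2\le\gamma$ to all later excesses together.
- Eliminating an alternative of $I$-tally at most $\theta\le\tau$ lowers $\Phi_I$ by at most $\theta+2n\tau^2$, by (2). These *rounding terms* $2n\tau^2$ total at most $\gamma$.

**Phase 1: closing the gap.** In epoch $j=1,\dots,J$, free $X_j$ and raise $\theta$ continuously from $\theta_{j-1}$ to $\theta_j$. Whenever a free alternative has $I$-tally at most $\theta$, eliminate it at level $\theta$.

Excess comes only from retired agents. Through this phase, alternatives that were never protected have no deficit. Deficits are at most $\theta_{j-1}$ in $X_j$ and at most $\theta_J$ in $C$, and they total $O(1/J)$ by (6). No level in the entire plan will exceed $\tau$, so the deficits in $H$ total at most $\tau|H|\le\gamma$.

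Let $X$ denote the current set of surviving alternatives outside $H$.

**Lemma A.3.** At the end of Phase 1, $\Delta(X,\theta_J)=O(J^{-1/5})$.

*Proof.* Let $S\subseteq X$ be the free survivors, and put $\sigma=a-\theta|S|$. In the interior of an epoch $\sigma\ge0$, because $I$-tallies sum to $a$. Between eliminations,
$$\frac{d\Delta}{d\ln\theta}=\theta|X\setminus S|-\sigma.$$
An elimination raises $\Delta$ by at most a rounding term. Also $\int|X\setminus S|\,d\theta=O(1/J)$ by (6). Hence, over any stretch of Phase 1,
$$\Delta_{\rm end}+\int\sigma\,d\ln\theta\le\Delta_{\rm start}+O(1/J).\tag{7}$$

At the start of the phase, $X\supseteq X_1$ and $\theta_0|X|\le3$. Therefore
$$\Delta\le3+\ln Q+\Delta(X_1,Q\theta_0)=O(\ln J).$$
Each epoch has length $4\ln J$ on the scale $\ln\theta$. By (7) and $\Delta\ge-2\gamma$, there is an epoch $j\ge2$ in which $\sigma$ averages $O(1/J)$. Let $v_i^0$ be the value of $v_i$ at its start, and $v_i^*$ the supremum during it.

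*The $v_i$ barely rise in this epoch.* Split the epoch into $r=\lceil J^{1/4}\rceil$ equal intervals on the scale $\ln\theta$. In each, choose an interior moment without eliminations at which $\sigma$ is at most its average on that interval. The chosen values of $\sigma$ sum to $O(r/J)$.

Consider consecutive chosen moments $\theta<\theta'\le2\theta$, using primes for the later one. Put $\rho_i=v_i'/v_i$. Each member of $S\setminus S'$ had $I$-tally at least $\theta$ at the first moment, so
$$\mathbb E_I\rho_i\le\frac{\theta'}\theta\big(a-\theta|S\setminus S'|\big)\le2\sigma+a-\sigma'.$$
The levels of the eliminations between the two moments sum to
$$\theta|S|-\theta'|S'|+\int_\theta^{\theta'}|S(z)|\,dz\le\sigma'-\sigma+a\ln(\theta'/\theta),$$
where $S(z)$ is the free set at level $z$. Thus $\mathbb E_I\ln\rho_i\ge\sigma-\sigma'-\omega$, where $\omega$ collects the intervening rounding terms. Subtracting gives
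$$\mathbb E_I(\rho_i-1-\ln\rho_i)\le\sigma+\omega.$$

Since $(\ln\rho)_+^2\le2(\rho-1-\ln\rho)$, Cauchy-Schwarz bounds the sum of $\mathbb E_I(\ln\rho_i)_+$ over all consecutive pairs by $O(r/\sqrt J)$. At all times, $\ln v_i$ rises no faster than $\ln\theta$. Therefore
$$\mathbb E_I\ln(v_i^*/v_i^0)=O\big(r/\sqrt J+(\ln J)/r\big)=O(J^{-1/5}).\tag{8}$$

*The released blocks force the $v_i^*$ to be large.* Put $f(y)=\mathbb E_I[u_i(y)/v_i^*]$. Throughout the epoch, a survivor $y$ has $I$-tally at least $\theta f(y)$. So members of $X_j$ with $f(y)>1$ survive the epoch, as does $H$. Their final tallies sum to at most one, whence
$$f(H\cup X_j)\le|X_j|+1/\theta_j.$$
Multiply by $\hat\theta=\theta_j/Q$ and put $\hat v_i=\hat\theta u_i(H\cup X_j)$. We obtain
$$a+\mathbb E_I\ln(\hat v_i/v_i^*)\le\mathbb E_I[\hat v_i/v_i^*]\le\hat\theta|X_j|+1/Q.$$
This says that $-\mathbb E_I\ln v_i^*\le\Delta(X_j,\hat\theta)+1/Q$. By (6) and (8), $-\mathbb E_I\ln v_i^0\le O(J^{-1/5})$.

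At the start of the epoch, $\theta_{j-1}|X|\le a+O(1/J)$. Indeed, the previously free survivors have $I$-tally at least $\theta_{j-1}$, and (6) bounds the number of the others. So $\Delta\le O(J^{-1/5})$ at that moment. Inequality (7) carries this bound to the end of the phase. ∎

**Phase 2: handing the count to $C$.** Now $X=S\cup C$. If $S$ is empty, the plan is complete. Otherwise put
$$v_i=\theta_Ju_i(H\cup X),\qquad v_i'=\tau u_i(H\cup C),\qquad\zeta=J^{-1/10}.$$
The three quantities in Lemma A.2(a) are $O(\zeta)$ for both $(X,\theta_J)$ and $(C,\tau)$.

The Steinitz lemma [8] states that finitely many vectors of norm at most one in a $d$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $d$. By (5), $0\le u_i(y)\le n$. Apply the lemma in the maximum norm to the centered vectors $(u_i(y))_{i\in I}$, $y\in S$. It gives a chain $S_1\subset\dots\subset S_{|S|}=S$ with $|S_k|=k$ and
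$$|u_i(S_k)-\lambda u_i(S)|\le n^2,\qquad\lambda=k/|S|.\tag{9}$$
Eliminate down this chain. When $S_k$ remains, use the level $\theta(\lambda)$ given by
$$\frac1{\theta(\lambda)}=\frac\lambda{\theta_J}+\frac{1-\lambda}\tau.$$
The levels start at $\theta_J$, increase, and stay below $\tau$. Their sum $\Theta$ is a Riemann sum of a monotone function, so
$$0\le\theta_J|S|\frac{Q\ln Q}{Q-1}-\Theta\le\tau.\tag{10}$$
By (6), $\theta_J|S|\ge a-O(\zeta)$. Hence $\Theta\ge a\ln Q-O(\zeta\ln Q)$.

*Deficits.* Let $V_i=\max(1,v_i,v_i')+\gamma$. By (9) and (4),
$$\theta(\lambda)\,u_i(H\cup C\cup S_k)\le V_i.$$
So at level $\theta$, a survivor $y\in X$ has $I$-tally at least $\theta(1-g(y))$, where
$$g(y)=1-\mathbb E_I[u_i(y)/V_i]\ge0.$$
Using (5) and $1-v_i/V_i\le|v_i-1|+|v_i'-1|+\gamma$, we get
$$\theta_Jg(X)\le\theta_J|X|-a+\mathbb E_I(1-v_i/V_i)+2\gamma=O(\zeta).$$
In the same way $\tau g(C)=O(\zeta)$, which bounds the deficits in $C$ during this phase.

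The deficit of $y\in S$ during this phase is at most $g(y)\theta_y$, where $\theta_y$ is its own elimination level. By (9), $g(S_k)\le\lambda g(S)+n^2$. Summation by parts and (10) give
$$\sum_{y\in S}g(y)\theta_y\le\frac{g(S)}{|S|}\Theta+n^2\tau=O(\zeta\ln Q).\tag{11}$$

*Excesses.* Let $p_y$ be the $I$-tally of $y\in S$ at its elimination. The lower bound in (2) telescopes to
$$\sum_{y\in S}p_y\le\Phi_I(H\cup X)-\Phi_I(H\cup C)=a\ln Q+\mathbb E_I\ln(v_i/v_i')\le a\ln Q+O(\zeta).$$
Together with (11) and the lower bound on $\Theta$, this gives
$$\sum_{y\in S}(p_y-\theta_y)_+=\sum_{y\in S}p_y-\Theta+\sum_{y\in S}(\theta_y-p_y)_+=O(\zeta\ln Q).$$

The plan ends in $H\cup C$. Its total cost is $\mu(D)+O(J^{-1/10}\ln J)=O(\varepsilon)$, and Lemma 4.1 completes the proof. ∎

### A.4 Proof for Corollary 5.3

The first statement follows from Definition 3.1. For the second, regard the $nk$ components as weighted agents. Round their weights to multiples of $1/n'$ that sum to one, where $n'=\lceil2nk/\varepsilon\rceil$. This gives $n'$ equally weighted agents and moves $F$ by at most $\varepsilon/2$. Run the relevant algorithm on them with parameter $\varepsilon/2$. ∎

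### A.5 Proof for Theorem 5.4

Fix three alternatives $a_1,a_2,a_3$ and choose $y^*$ uniformly among the others. Let $\delta=m^{-3}$. Before normalization, agent $i$ gives weight $1$ to $a_i$, weight $\delta$ to $y^*$, weight $\delta^3$ to each $a_j$ with $j\ne i$, and weight $\delta^2$ to every remaining, *ordinary*, alternative.

Up to total variation $o(1)$, agent $i$ ranks $a_i$ first, $y^*$ second, the ordinary alternatives next in uniformly random order, and the other two last. Thus $y^*$ wins every pairwise contest with share at least $2/3-o(1)$. Under Borda and the stated approval rules, with scores scaled to $[0,1]$, it scores $1-o(1)$ and every rival scores at most $1/2+o(1)$.

Moving the profile by $1/7$ changes each share and each score by at most $1/7$. So for large $m$, the alternative $y^*$ is the only $1/7$-winner.

Compare the true oracles with oracles in which $\mathrm{Sample}(i)$ always returns $a_i$ and $\mathrm{Score}$ treats $y^*$ as ordinary. These answers do not depend on $y^*$, because the normalizing constant does not. An algorithm making $q$ queries to them scores or outputs $y^*$ with probability at most $(q+1)/(m-3)$. Each true sample differs from $a_i$ with probability at most $2\delta$. The success probability is therefore at most $(q+1)/(m-3)+2q\delta$, which forces $q=\Omega(m)$. ∎
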